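\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,a4}
\numberwithin{equation}{section}
\newtheorem{theo}{\small\bf Theorem}[section]
\newtheorem{lem}{\small\bf Lemma}[section]
\newtheorem{rem}{\small\bf Remark}[section]
\newenvironment{pr}[1]{\noindent{\small\bf #1:}}{\hspace{\fill}$\square$\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\IP}{\mathrm{IP}}
\newcommand{\tp}{^{\rm t}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\bmu}{\boldsymbol{\mu}}

\title{\Large\bf Classification of the random vectors whose linear combinations all follow Pearson distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace*{-3em}

\begin{abstract}
\noindent
We determine, in every dimension $d\ge2$, the random vectors with finite fourth moments all of whose linear combinations belong to Pearson's quadratic $q$ subfamily. They are indexed by a mean, a scalar $\delta$, a vector $\bb$ and a matrix $\Gamma$, subject to one explicit inequality. Besides the elliptical laws, the list contains a skew multivariate version of each of the types I, III, IV, V and VI. The moment assumption can be relaxed to all orders below four, and no further. The stochastic processes with the same property are identified, and closed-form moment estimators and a normality test are derived.
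\end{abstract}

\noindent{\footnotesize{\sc Mathematics Subject Classification:} 62H05, 62E10, 60E05, 62H12.}

\section{Introduction}
Consider a random variable (r.v.) $T$ with density $f$ and finite mean $\mu$. It belongs to Pearson's quadratic $q$ subfamily, also called the integrated Pearson family, when
\begin{equation}\label{def}
\int_{-\infty}^{t}(\mu-u)f(u)\dd u=q(t)f(t),\quad t\in\R,\qquad q(t)=\delta(t-\mu)^2+\beta(t-\mu)+\gamma .
\end{equation}
In that case we write $T\sim\IP(\mu;\delta,\beta,\gamma)$.

\begin{rem}\label{facts}
The following facts can be found in {\rm\cite[Section 2]{AP}}. Every choice of $\mu,\delta,\beta\in\R$ and $\gamma>0$ gives exactly one law. It is concentrated on the component $J$ of $\{q>0\}$ that contains $\mu$, and
\begin{equation}\label{dens}
f(t)\propto\frac1{q(t)}\exp\Big(-\int_\mu^t\frac{u-\mu}{q(u)}\dd u\Big),\qquad t\in J .
\end{equation}
For $\delta<0$ the law is of beta type (I), hence bounded. For $\delta=0$ it is normal or of gamma type (III). For $\delta>0$ it is of type IV, V or VI, according as $\beta^2-4\delta\gamma$ is negative, zero or positive; then $f(t)=O(|t|^{-2-1/\delta})$ at infinity, and for $a>0$ we have $\E|T|^a<\infty$ exactly when $a<1+1/\delta$. Types II and VII are the symmetric cases of I and IV.
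\end{rem}

By (\ref{def}) and Fubini's theorem, every absolutely continuous $g$ with $\E[q(T)|g'(T)|]<\infty$ satisfies the Stein-type covariance identity
\begin{equation}\label{stein}
\E\big[(T-\mu)g(T)\big]=\E\big[q(T)g'(T)\big].
\end{equation}
Afendras \cite{Af} used this identity to express $\delta,\beta,\gamma$ through the first four moments. This yields estimators and tests that require no prior knowledge of the type.

The search for a multivariate counterpart of the system began with Pearson himself (see \cite{P23,P25}). Van Uven \cite{vU} and Steyn \cite{St} extended his differential equation to several variables; see \cite[Chapter 44]{KBJ} for a review. The classical skew examples, such as the Dirichlet law, have Pearson marginals in special coordinates, but a general linear combination of the coordinates leaves the system. The normal law and the elliptical laws of types II and VII (see \cite{FKN}) are free of this defect, but they are symmetric.

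We impose the property by which the multivariate normal law is usually defined. A random vector $X$ in $\R^d$ will be called a {\it Pearson vector} if $\xi\tp X$ satisfies (\ref{def}) for every $\xi\ne0$. The type and the parameters of $\xi\tp X$ may depend on $\xi$ in any manner. These are the populations for which the model of \cite{Af} holds for every total, contrast or weighted average of the measurements.

Our aim is to find them. Let $d\ge2$ and $\E|X|^a<\infty$ for all $0<a<4$. We prove that $X$ is a Pearson vector if and only if
\begin{equation}\label{main}
\xi\tp X\sim\IP\big(\xi\tp\bmu;\ \delta,\ \xi\tp\bb,\ \xi\tp\Gamma\xi\big)\qquad\text{for all }\xi\ne0,
\end{equation}
for some $\delta\in\R$, $\bmu,\bb\in\R^d$ and a positive definite matrix $\Gamma$ (Theorem \ref{rigid}). Put
\[
b=\big(\bb\tp\Gamma^{-1}\bb\big)^{1/2},\qquad \Delta=b^2-4\delta .
\]
Then a vector satisfying (\ref{main}) exists if and only if
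\begin{equation}\label{cond}
\Delta\le0,\qquad\text{or}\qquad \Delta>0\ \text{ and }\ (d-1)\big(\Delta+b\sqrt\Delta\,\big)\le4
\end{equation}
(Theorem \ref{exist}). For instance, in each dimension there are skew laws all of whose projections are of beta type. The moment assumption is equivalent to $\delta\le1/3$, and it is sharp: for every $\delta>1/3$ there are Pearson vectors that violate (\ref{main}) (Theorem \ref{heavy}). Section 5 carries the estimators and the normality test of \cite{Af} over to the new family.

We know of no earlier classification of this kind, but several of its ingredients have precedents. The $k$-th moment of $\xi\tp X$ is a polynomial in $\xi$; this is the moment condition for the Radon transform \cite{He}. Polynomiality arguments have been used to characterize ellipsoids through the form of a Radon transform; see \cite{KMY,Bo} and the survey \cite{ABKVY}. In those results the exponents at the boundary are prescribed, whereas here they may vary with the direction and the support may be unbounded. The operator of Section 3 is of the polynomial diffusion type studied in \cite{FL}. For ellipsoids and paraboloids, the boundary conditions that we verify are those of \cite{LP} and \cite{SV}. Finally, the representation in Theorem \ref{proc}(a) comes directly from univariate identities in \cite{BCFY,Du}.

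\section{The Quadratic of a Pearson Vector}
Let $X$ be a Pearson vector, centered so that $\E X=0$, and write
\[
\xi\tp X\sim\IP\big(0;\delta(\xi),\beta(\xi),\gamma(\xi)\big),\qquad \xi\neq0 .
\]
The three coefficients are homogeneous in $\xi$, of degrees $0$, $1$ and $2$. When $\E|X|^k<\infty$, the moment $M_k(\xi)=\E(\xi\tp X)^k$ is a form (a homogeneous polynomial) of degree $k$. We have $M_0=1$ and $M_1=0$, and (\ref{stein}) with $g(t)=t^k$ gives
\begin{equation}\label{rec}
(1-k\delta)M_{k+1}=k\,(\beta M_k+\gamma M_{k-1}),\qquad k\ge1,\quad k\delta(\xi)<1 .
\end{equation}
For $d\ge2$ a positive definite quadratic form has no real linear factor, so it is a prime element of $\R[\xi_1,\dots,\xi_d]$. We use this several times.

\begin{lem}\label{cont}
The functions $\delta,\beta,\gamma$ are continuous on $\R^d\setminus\{0\}$.
\end{lem}
\begin{pr}{Proof}
Fix a continuous $w\ge0$ with compact support and $w(0)>0$. Apply (\ref{stein}) to $T=\xi\tp X$ and $g_j(t)=\int_0^tu^jw(u)\dd u$, $j=0,1,2$. This gives a linear system for $(\gamma,\beta,\delta)$ with matrix $\big(\E[T^{i+j}w(T)]\big)_{i,j=0}^2$ and right-hand sides $\E[Tg_j(T)]$. The matrix is positive definite, since $T$ has a positive density near $0$. All these expectations are continuous in $\xi$ by dominated convergence.
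\end{pr}

\begin{lem}\label{const}
If $d\ge2$, then $\delta(\xi)$ does not depend on $\xi$.
\end{lem}
\begin{pr}{Proof}
Suppose first that $\delta(\xi_0)=c>0$ for some $\xi_0$. The set of all $\xi$ with $\E|\xi\tp X|^{1+1/c}<\infty$ is a linear subspace, and it does not contain $\xi_0$. By Remark \ref{facts} its nonzero elements form the set $\{\delta<c\}$, which is open by Lemma \ref{cont}. This set is therefore empty, and $\delta\ge c$ everywhere. Now any $\xi\ne0$ can play the role of $\xi_0$, so $\delta$ is constant.

It remains to treat the case $\delta\le0$, $\delta\not\equiv0$, in which all moments are finite. Equations (\ref{rec}) with $k=1,2,3$ determine $\delta,\beta,\gamma$ as rational functions of $\xi$ (see \cite[Theorem 2.1]{Af}):
\begin{equation}\label{rat}
\delta=\frac{2M_4M_2-3M_3^2-6M_2^3}{6(M_4M_2-M_3^2-M_2^3)},\qquad \beta=\frac{(1-2\delta)M_3}{2M_2},\qquad \gamma=(1-\delta)M_2 .
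\end{equation}
Hence $O=\{\delta<0\}$ is open and dense in $\R^d$. It contains a basis, so $|X|\le R$ a.s.\ for some constant $R$. Introduce the rational functions
\[
\theta=-1/\delta,\qquad \lambda=\theta\beta,\qquad A=\theta\gamma .
\]
On $O$ we have $\theta>0$ and $A>0$, and (\ref{rec}) becomes
\begin{equation}\label{rec2}
(\theta+k)M_{k+1}=k\,(\lambda M_k+AM_{k-1}),\qquad k\ge1 .
\end{equation}
These identities between rational functions hold on $\C^d\setminus Z$, where $Z$ is the zero set of a common denominator of $\theta,\lambda,A$.

\smallskip
\noindent{\it Step 1: $\lambda$ and $A$ are polynomials.} Fix $\xi\in\C^d\setminus Z$, $\xi\neq0$, and put
\[
F(z)=\sum_{k\ge0}c_kz^k,\qquad c_k=\frac{\theta(\theta+1)\cdots(\theta+k-1)}{k!}\,M_k(\xi).
\]
This is the transform $\E(1-z\,\xi\tp X)^{-\theta}$, familiar from the theory of Dirichlet means (cf.\ \cite{CR}). Since $|M_k(\xi)|\le(R|\xi|)^k$, the function $F$ is holomorphic in the disc $|z|<1/(R|\xi|)$, and $F(0)=1$. We have $c_1=0$, and (\ref{rec2}) gives $(k+1)c_{k+1}=k\lambda c_k+(\theta+k-1)Ac_{k-1}$. Thus
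\begin{equation}\label{odeF}
(1-\lambda z-Az^2)F'(z)=\theta AzF(z).
\end{equation}
Suppose that $1-\lambda z-Az^2$ has a zero $z_0$ in the disc. Let $n\ge0$ be the order of vanishing of $F$ at $z_0$, and let $w=\lambda+2Az_0$, so that $w^2=\lambda^2+4A$. Comparing the coefficients of $(z-z_0)^n$ in (\ref{odeF}) we get $-nw=\theta Az_0=\theta(w-\lambda)/2$, that is, $(\theta+2n)w=\theta\lambda$. Therefore $\xi$ is a zero of
\[
G_n=(\theta+2n)^2(\lambda^2+4A)-\theta^2\lambda^2 .
\]
Each $G_n$ is a nonzero rational function, because $G_n\ge4\theta^2A>0$ on $O$. By Baire's theorem, the points $\xi\notin Z$ at which no $G_n$ vanishes are dense in $\C^d$. At such a point the polynomial $1-\lambda z-Az^2=(1-r_1z)(1-r_2z)$ has no zero in the disc. Hence $|r_1|,|r_2|\le R|\xi|$, and
\[
|\lambda(\xi)|\le2R|\xi|,\qquad |A(\xi)|\le R^2|\xi|^2 .
\]
By continuity these bounds hold on all of $\C^d\setminus Z$. Riemann's extension theorem and Liouville's theorem show that $\lambda$ and $A$ are polynomials. Being homogeneous and real on $O$, they are a real linear form and a real quadratic form.

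\smallskip
\noindent{\it Step 2: $A$ is proportional to $M_2$.} For $k=1$, (\ref{rec2}) reads $(\theta+1)M_2=A$. Thus $A\ge M_2$ on $O$, and so on $\R^d$. Consequently $A+M_2$ and $A+2M_2$ are positive definite, hence prime. Eliminating $\theta$ from the cases $k=2,3$ we obtain
\[
(A+M_2)M_3=2\lambda M_2^2,\qquad (A+2M_2)M_4=3M_2(\lambda M_3+AM_2).
\]
If $\lambda\not\equiv0$, the first identity shows that $A+M_2$ divides $M_2$. If $\lambda\equiv0$, the second shows that $A+2M_2$ divides $A$ or $M_2$. In each case $A$ and $M_2$ are proportional. So $\theta=A/M_2-1$ is constant on $O$, and $\delta$ is constant by continuity.
\end{pr}

\begin{theo}\label{rigid}
Let $X$ be a Pearson vector in $\R^d$, $d\ge2$, and let $\delta$ be the common value of $\delta(\xi)$.
\begin{itemize}
\item[(a)] If $\delta\le1$, then $\gamma(\xi)=\xi\tp\Gamma\xi$ for a positive definite matrix $\Gamma$.
\item[(b)] If $\delta\le1/2$, then $\beta(\xi)\gamma(\xi)$ is a cubic form.
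\item[(c)] If $\delta\le1/3$, then $\beta(\xi)=\xi\tp\bb$ for some $\bb\in\R^d$, and so {\rm(\ref{main})} holds.
\end{itemize}
In particular, {\rm(\ref{main})} holds as soon as one nontrivial linear combination has finite moments of all orders below four.
\end{theo}
\begin{pr}{Proof}
We claim that $N_k=k(\beta M_k+\gamma M_{k-1})$ is a form of degree $k+1$ whenever $k\delta\le1$. For $k\delta<1$ this follows from (\ref{rec}). Let $k\delta=1$ and $0<\varepsilon<1$. Identity (\ref{stein}) applies to $T=\xi\tp X$ and $g(t)=t^k|t|^{-\varepsilon}$, and gives
\[
\varepsilon\delta\,\E\big[T^{k+1}|T|^{-\varepsilon}\big]=(k-\varepsilon)\,\E\big[(\beta T^k+\gamma T^{k-1})|T|^{-\varepsilon}\big].
\]
The right-hand side tends to $N_k(\xi)$ as $\varepsilon\to0$. The left-hand side equals $\int(\xi\tp\omega)^{k+1}|\xi\tp\omega|^{-\varepsilon}\rho_\varepsilon(\mathrm d\omega)$, where
\[
\rho_\varepsilon(B)=\varepsilon\delta\,\E\big[|X|^{k+1-\varepsilon}\,\mathbf 1(X/|X|\in B)\big]
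\]
is a measure on the unit sphere. The total masses stay bounded, since the coordinates of $X$ have densities that are $O(|t|^{-k-2})$ at infinity. So $\rho_\varepsilon$ converges weakly to a finite measure $\rho$ along a sequence $\varepsilon\to0$. The integrands converge uniformly, whence $N_k(\xi)=\int(\xi\tp\omega)^{k+1}\rho(\mathrm d\omega)$ for every $\xi\neq0$. This proves the claim.

(a) Here $N_1=\gamma$, and $\gamma(\xi)>0$ for $\xi\ne0$.

(b) Here $M_2=\gamma/(1-\delta)$ and $N_2=2\beta\gamma/(1-\delta)$.

(c) Here $M_3=2\beta\gamma/[(1-\delta)(1-2\delta)]$. Since $N_3=3(\beta M_3+\gamma M_2)$ is a form, so is $\beta^2\gamma$. The prime $\gamma$ then divides $(\beta\gamma)^2=\gamma\cdot\beta^2\gamma$, and hence it divides the cubic form $\beta\gamma$. Thus $\beta$ is a linear form.
\end{pr}

\begin{rem}
In the plane, {\rm(\ref{main})} has eight parameters, while there are fourteen moments of orders one to four. A system of surfaces that reproduces all these moments, as Pearson wished in {\rm\cite{P25}}, therefore cannot have Pearson curves for all its projections.
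\end{rem}

\begin{rem}
The discrete identity $\sum_{k\le j}(\mu-k)p(k)=q(j)p(j)$ of {\rm\cite{Af}} has no such extension. Between two points of the support it forces $p(j)>0$, $q(j)>0$ (except possibly at the right end) and
\[
q(j)\,[p(j+1)-p(j)]=[\mu-j-1-q(j+1)+q(j)]\,p(j+1).
\]
The bracket on the right is affine in $j$, so the differences of $p$ change sign at most once. Now let $X\in\mathbb Z^d$, $d\ge2$, have three atoms of mass at least $\varepsilon$, and take the primitive vector $\xi=(N+1,N^2,\dots,N^d)\tp$. For large $N$ the images of these atoms are more than $1+1/\varepsilon$ apart. The mass function of $\xi\tp X$ then drops below $\varepsilon$ in both gaps, and so it violates the identity.
\end{rem}

\section{Existence and Classification}
By the Cram\'er--Wold theorem at most one law satisfies (\ref{main}). We denote it by $\IP_d(\bmu;\delta,\bb,\Gamma)$; in this section $\delta$ may be any real number. If $X$ has this law and $B$ is an $m\times d$ matrix of rank $m$, then
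\begin{equation}\label{aff}
BX+c\sim\IP_m\big(B\bmu+c;\ \delta,\ B\bb,\ B\Gamma B\tp\big).
\end{equation}
The role of $q$ is played by the matrix
\[
Q(x)=\delta(x-\bmu)(x-\bmu)\tp+\tfrac12\big[\bb(x-\bmu)\tp+(x-\bmu)\bb\tp\big]+\Gamma .
\]
Its key property is that $\xi\tp Q(x)\xi$ depends on $x$ only through $\xi\tp x$, and equals the quadratic prescribed by (\ref{main}) at that point. Let $\Omega$ be the component of $\{\det Q>0\}$ that contains $\bmu$. Since $Q(\bmu)=\Gamma$, the matrix $Q$ is positive definite on $\Omega$.

\subsection{Finite Dimension}
\begin{theo}\label{exist}
Let $d\ge2$, $\delta\in\R$, $\bmu,\bb\in\R^d$, and let $\Gamma$ be positive definite.
\begin{itemize}
\item[(a)] The law $\IP_d(\bmu;\delta,\bb,\Gamma)$ exists if and only if {\rm(\ref{cond})} holds. It satisfies
\begin{equation}\label{steind}
\E\big[(X-\bmu)\tp\nabla g(X)\big]=\E\,\mathrm{tr}\big[Q(X)\nabla^2g(X)\big],\qquad g\in C_c^\infty(\R^d).
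\end{equation}
\item[(b)] If $\bb=0$ and $\delta=-1/(d-1)$, it is an affine image of the uniform law on a sphere. In all other cases it has a density that is smooth and positive on $\Omega$ and zero elsewhere. The set $\Omega$ is described in Table {\rm1}.
\end{itemize}
\end{theo}

\noindent{\footnotesize{\bf Table 1.} The six types of the law $\IP_d(\bmu;\delta,\bb,\Gamma)$.}
\begin{center}\footnotesize
\begin{tabular}{llll}
\hline
Type & Parameters & $\Omega$ & Types of $\xi\tp X$\\
\hline
Normal & $\delta=0$, $\bb=0$ & $\R^d$ & normal\\
I & $\delta<0$ & inside of an ellipsoid & I\\
III & $\delta=0$, $\bb\ne0$ & inside of a paraboloid & III, normal\\
VI & $\delta>0$, $\Delta>0$ & inside of one sheet of a two-sheeted hyperboloid & VI, V, IV\\
V & $\delta>0$, $\Delta=0$ & half-space & V, IV\\
IV & $\Delta<0$ & $\R^d$ & IV\\
\hline
\end{tabular}
\end{center}

We need two lemmas. The first is the known converse of (\ref{stein}), in a form that does not presuppose a density.

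\begin{lem}\label{char}
Let $\E|T|<\infty$ and $q(t)=\delta t^2+\beta t+\gamma$, $\gamma>0$. If $\E[Tg(T)]=\E[q(T)g'(T)]$ whenever $g'\in C_c^\infty(\R)$, then $T\sim\IP(0;\delta,\beta,\gamma)$.
\end{lem}
\begin{pr}{Proof}
The choice $g=1$ gives $\E T=0$. Let $P$ be the law of $T$ and $H(t)=-\E[T\mathbf 1(T\le t)]\ge0$. By Fubini's theorem $\E[Tg(T)]=\int g'H$, so $q(t)P(\mathrm dt)=H(t)\dd t$. Thus $P$ has density $H/q$ away from the zeros of $q$. At a zero $r$ both one-sided limits of $H$ vanish, because $H/|q|$ is integrable. They differ by $rP(\{r\})$ and $r\ne0$, so $r$ is not an atom. Hence $T$ has a density $f$ with $qf=H$, which is (\ref{def}).
\end{pr}

By (\ref{aff}) we may assume, until the end of the proof of Theorem \ref{exist}, that $\bmu=0$, $\Gamma=I$ and $\bb=(b,0,\dots,0)\tp$. Write $x=(s,y)\in\R\times\R^{d-1}$ and $q(s)=\delta s^2+bs+1$, and let $J$ be the component of $\{q>0\}$ containing $0$. Put
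\[
Lg=\mathrm{tr}(Q\nabla^2g)-x\tp\nabla g,\qquad p=\det Q .
\]
Using $q'(s)^2=\Delta+4\delta q(s)$, a direct calculation gives
\begin{equation}\label{det}
Q=\begin{pmatrix}q(s)&\frac12q'(s)\,y\tp\\[.3ex] \frac12q'(s)\,y&I+\delta yy\tp\end{pmatrix},\qquad p=q(s)-\frac\Delta4|y|^2,
\end{equation}
\begin{equation}\label{bd}
Q\nabla p=p\,(\bb+2\delta x),\qquad Lp=2(\delta-1)p+2+bs-\frac{(d-1)\Delta}2 .
\end{equation}
Hence $\Omega=\{(s,y):s\in J,\ \Delta|y|^2<4q(s)\}$, which gives the third column of Table 1. The last column follows from Remark \ref{facts}, since for a unit vector $\xi$ the discriminant is $b^2\xi_1^2-4\delta$. When $\Delta>0$, the left endpoint of $J$ is $s_0=-2/(b+\sqrt\Delta)$, and $q'(s_0)=\sqrt\Delta$. In that case we set
\[
a=-\frac{s_0}{q'(s_0)}=\frac{2}{\Delta+b\sqrt\Delta},
\]
so that (\ref{cond}) reads $a\ge(d-1)/2$.

\begin{lem}\label{minp}
Assume {\rm(\ref{cond})}. If $u\in C^2(\R^d)$ attains its minimum over $\overline\Omega$ at $x$, then $Lu(x)\ge0$.
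\end{lem}
\begin{pr}{Proof}
This is clear for $x\in\Omega$. Let $x\in\partial\Omega$, so that either $\Delta>0$, or $\Delta=0<b$. Put $\varphi=p$ in the first case and $\varphi=1+bs/2$ in the second. In both cases $\nabla\varphi(x)\ne0$, the set $\overline\Omega$ coincides with $\{\varphi\ge0\}$ near $x$, and $Q(x)\nabla\varphi(x)=0$ by (\ref{det}) and (\ref{bd}). Moreover $L\varphi(x)\ge0$. Indeed, $L\varphi(x)=1$ in the second case, while in the first
\[
L\varphi(x)\ge2+bs_0-\frac{(d-1)\Delta}2=\Delta\Big(a-\frac{d-1}2\Big)\ge0 .
\]
As $x$ is a constrained minimum, $\nabla u(x)=\lambda\nabla\varphi(x)$ with $\lambda\ge0$, and $\nabla^2(u-\lambda\varphi)(x)$ is positive semidefinite on $\nabla\varphi(x)^\perp$. This hyperplane contains the range of the positive semidefinite matrix $Q(x)$. Therefore $L(u-\lambda\varphi)(x)\ge0$, and $Lu(x)\ge\lambda L\varphi(x)\ge0$.
\end{pr}

\begin{pr}{Proof of Theorem \ref{exist}}
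(a) {\it Sufficiency.} Let $\mathcal G$ be the linear span of $C_c^\infty(\R^d)$ and of the functions $h(\xi\tp x)$ with $h''\in C_c^\infty(\R)$. Note that
\begin{equation}\label{ridge}
L[h(\xi\tp x)]=\big(\delta t^2+b\xi_1t+|\xi|^2\big)h''(t)-th'(t),\qquad t=\xi\tp x .
\end{equation}
So $g$ and $Lg$ are $O(1+|x|)$ for each $g\in\mathcal G$. We shall find a probability measure $P$ on $\overline\Omega$, with finite mean, such that $\int Lg\dd P=0$ for all $g\in\mathcal G$. Then (\ref{steind}) holds, and (\ref{main}) follows from (\ref{ridge}) and Lemma \ref{char}.

Choose $\rho>1$ with $\delta(\rho-1)<1$, and let $V=(1+|x|^2)^{\rho/2}$. Since $Q=\delta xx\tp+O(1+|x|)$, we have $LV=\rho[\delta(\rho-1)-1]V+o(V)$ at infinity. Hence $LV\le C-cV$ for some $c,C>0$. The set $K$ of probability measures on $\overline\Omega$ with $\int V\dd P\le C/c$ is weakly compact. For $g\in\mathcal G$ the map $P\mapsto\int Lg\dd P$ is continuous on $K$, because $Lg=o(V)$. It therefore suffices to find $P\in K$ that works for finitely many given functions $g_1,\dots,g_m\in\mathcal G$.

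Consider the closed convex hull in $\R^{m+1}$ of the points
\[
\big(Lg_1(x),\dots,Lg_m(x),\ cV(x)-C+r\big),\qquad x\in\overline\Omega,\ r\ge0 .
\]
Suppose that it does not contain the origin. By separation there are numbers $\alpha_i$ and $\lambda$ with $\sum\alpha_iLg_i+\lambda(cV-C+r)\ge1$ for all such $x$ and $r$; necessarily $\lambda\ge0$. Put
\[
u=\Big(\lambda+\frac1{2C}\Big)V-\sum\alpha_ig_i .
\]
Then $Lu\le-1+(C-cV)/(2C)\le-1/2$ on $\overline\Omega$. But $u\to\infty$ at infinity, so $u$ attains its minimum over $\overline\Omega$, contradicting Lemma \ref{minp}. Thus there are probability measures $P_n$ on $\overline\Omega$ with $\int Lg_i\dd P_n\to0$ and $\limsup\int V\dd P_n\le C/c$. This sequence is tight, and any limit point is the required $P$.

\smallskip
{\it Necessity.} Let $\Delta>0$ and let $X$ satisfy (\ref{main}). For $\xi=(1,\eta)$, $\eta\in\R^{d-1}$, the quadratic of $\xi\tp X$ is $q(t)+|\eta|^2$. For small $\eta$, the left endpoint of the support of $\xi\tp X$ is its simple root
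\[
\ell(\eta)=s_0-|\eta|^2/\sqrt\Delta+O(|\eta|^4),
\]
a smooth function of $\eta$. Hence $-\ell$ is uniformly convex on a small ball $U$ about $0$. If $(s,y)$ lies in the support of $X$, the function $\eta\mapsto s+\eta\tp y-\ell(\eta)$ is nonnegative on $U$. If it is at most $h$ at two points $\eta,\eta'\in U$, then it is at most $h-c_1|\eta-\eta'|^2$ at their midpoint, where $c_1>0$ does not depend on $(s,y)$. So the set where it is at most $h$ has diameter at most $\sqrt{h/c_1}$. By Fubini's theorem,
\[
\int_U\Pr\big(\xi\tp X-\ell(\eta)\le h\big)\dd\eta\le C_1h^{(d-1)/2},\qquad h>0 .
\]
By (\ref{dens}), as $h\to0$ the integrand is asymptotic to a positive multiple of $h^{a(\eta)}$, where $a(\eta)=-\ell(\eta)/q'(\ell(\eta))$. Fatou's lemma gives $a(\eta)\ge(d-1)/2$ for almost all $\eta\in U$. Letting $\eta\to0$ we get $a\ge(d-1)/2$.

\smallskip
(b) If $b=0$ and $\delta=-1/(d-1)$, the uniform law on the sphere $|x|^2=d-1$ satisfies (\ref{main}), since its projections on unit vectors have density proportional to $(1+\delta t^2)^{(d-3)/2}$. In the other cases we first show that $P(\partial\Omega)=0$. Hyperplanes are $P$-null by (\ref{main}), which settles the case $\Delta\le0$.

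Let $\Delta>0$. Take $\chi\in C_c^\infty(\R^d)$ and $\phi\in C_c^\infty(\R)$ with $\phi'(0)=1$, and put $g_\varepsilon=\varepsilon\chi\,\phi(p/\varepsilon)$. Then
\[
Lg_\varepsilon=\phi'(p/\varepsilon)\big[\chi Lp+2\nabla\chi\tp Q\nabla p\big]+\varepsilon^{-1}\phi''(p/\varepsilon)\,\chi\,\nabla p\tp Q\nabla p+\varepsilon\phi(p/\varepsilon)L\chi .
\]
Since $Q\nabla p=p\,(\bb+2\delta x)$, this converges boundedly to $\chi\,\mathbf 1(p=0)Lp$ as $\varepsilon\to0$. As $\chi$ is arbitrary, (\ref{steind}) shows that $Lp=0$ $P$-a.e.\ on $\partial\Omega$. There $Lp=2+bs-(d-1)\Delta/2$. This vanishes only on a hyperplane if $b>0$, and it is the nonzero constant $2+2(d-1)\delta$ if $b=0$. Thus $P(\Omega)=1$.

On $\Omega$ the measure $P$ solves the adjoint equation $L^*P=0$, which is elliptic with smooth coefficients. By elliptic regularity $P$ has a smooth density on $\Omega$, and by the strong maximum principle this density is positive.
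\end{pr}

\begin{rem}
The case $\bb=0$ gives the elliptical laws. For $\bb\ne0$ we have no elementary formula for the density, but the laws are easily specified. Type III has
\[
\log\E\,e^{\xi\tp(X-\bmu)}=\xi\tp\Gamma\xi\int_0^1\frac{u\dd u}{1-u\,\xi\tp\bb},\qquad \xi\tp\bb<1,
\]
and exists exactly when $(d-1)b^2\le2$. Type I can be moved to the unit ball, where $\delta=-1/\theta$, $\bb=-2\bmu/\theta$ and $\Gamma=(I-\bmu\bmu\tp)/\theta$. Then
\[
\frac{1+\omega\tp X}2\sim\mathrm{Beta}\Big(\frac{\theta(1+\omega\tp\bmu)}2,\ \frac{\theta(1-\omega\tp\bmu)}2\Big)\qquad\text{for every unit vector }\omega,
\]
and such a law exists exactly when $\theta(1-|\bmu|)\ge d-1$.
\end{rem}

\subsection{Infinite Dimension}
For $\delta>0$ let $\nu=1+1/\delta$, let $W$ be a standard Brownian motion, and put
\[
I_k=\int_0^\infty e^{k(W_u-\nu u/2)}\dd u,\qquad k=1,2 .
\]
We use two known identities. First, if $N$ is standard normal and independent of $W$, and $m\in\R$, then $mI_1+\sqrt{I_2}\,N$ has density proportional to $(1+x^2)^{-(\nu+1)/2}e^{2m\arctan x}$ (see \cite{BCFY}, where this r.v.\ is written as a stochastic integral). Second, $2/I_1$ has the standard gamma law with shape $\nu$ (see \cite{Du}).

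\begin{theo}\label{proc}
(a) Let $\delta>0$ and $\Delta\le0$, and let $G\sim N_d\big(0,\ \Gamma/\delta-\bb\bb\tp/(4\delta^2)\big)$ be independent of $W$. Then
\[
\bmu+\frac{I_1-2\delta}{4\delta^2}\,\bb+\sqrt{I_2}\,G\ \sim\ \IP_d(\bmu;\delta,\bb,\Gamma).
\]
(b) Let $(X_i)$ be an infinite family of r.v.'s with finite moments of all orders below four. Suppose that every nontrivial finite linear combination satisfies {\rm(\ref{def})}. Then $(X_i)$ is Gaussian, or it has the law of $\big(\mu_i+c_i(I_1-2\delta)+\sqrt{I_2}\,G_i\big)$ for some $\delta\in(0,1/3]$, constants $\mu_i,c_i$, and a centered Gaussian family $(G_i)$ independent of $W$.
\end{theo}
\begin{pr}{Proof}
(a) The covariance matrix of $G$ is positive semidefinite because $\Delta\le0$. Take $\bmu=0$, fix $\xi\ne0$, and let $T$ be the corresponding projection. Put $\beta=\xi\tp\bb$, $\gamma=\xi\tp\Gamma\xi$ and $\sigma^2=\gamma/\delta-\beta^2/(4\delta^2)$. Then
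\[
T+\frac{\beta}{2\delta}\stackrel{\rm d}{=}\frac{\beta}{4\delta^2}I_1+\sigma\sqrt{I_2}\,N,\qquad \delta t^2+\beta t+\gamma=\delta\Big[\Big(t+\frac\beta{2\delta}\Big)^2+\sigma^2\Big].
\]
If $\sigma>0$, the first identity with $m=\beta/(4\delta^2\sigma)$ shows that $T$ has the density (\ref{dens}). If $\sigma=0$, the second identity does.

(b) By Theorem \ref{rigid}, each finite subfamily $F$ satisfies (\ref{main}), with a common $\delta\le1/3$ and consistent parameters $\bb_F,\Gamma_F$. The number
\[
\Delta_F=\sup_{\xi\neq0}\frac{(\xi\tp\bb_F)^2}{\xi\tp\Gamma_F\xi}-4\delta
\]
increases with $F$. If it were positive for some $F$, then (\ref{cond}) would fail for every large enough family containing $F$. So $\Delta_F\le0$ for all $F$. Hence either $\delta=0$ and all $\bb_F$ vanish, or $\delta>0$ and (a) applies.
\end{pr}

\section{Heavy-Tailed Case}
For $\delta>1/3$ we do not give a global classification. We show that, for small smooth perturbations of the spherical Student law, the necessary conditions of Theorem \ref{rigid} are also sufficient.

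\begin{theo}\label{heavy}
Let $d\ge2$ and $\delta>1/3$. Let $u$ be an odd and $v$ an even real $C^\infty$ function on the unit sphere. If $\delta\le1$, assume that $v=0$. If $\delta\le1/2$, assume also that $u$ is the restriction of a cubic form $H$. Then for all sufficiently small $\varepsilon>0$ there is a Pearson vector $X$ such that
\[
\omega\tp X\sim\IP\big(0;\ \delta,\ \varepsilon u(\omega),\ 1+\varepsilon v(\omega)\big)\qquad\text{for every unit vector }\omega .
\]
In particular, $u(\omega)=\omega_1^3$ and $v=0$ give, for every $\delta>1/3$, a Pearson vector that does not satisfy {\rm(\ref{main})}.
\end{theo}
\begin{pr}{Proof}
Let $\nu=1+1/\delta\in(1,4)$. Let $f$ and $\Phi(r;\beta,\gamma)$ be the density and the characteristic function of $\IP(0;\delta,\beta,\gamma)$. We keep $(\beta,\gamma)$ in a small closed neighborhood of $(0,1)$ on which $\beta^2<4\delta\gamma$, and we fix $\gamma=1$ if $\delta\le1$. The symbol $D$ stands for a derivative of any order $\ge0$ in these parameters. All bounds below are uniform in the parameters.

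\smallskip
\noindent{\it Step 1: large $r$.} From (\ref{dens}) we get $|\partial_t^mDf(t)|\le C(1+|t|)^{-\nu-1-m}$ for all $m$. So $t^j\partial_t^mDf$ is integrable for $j\le m$, and $\partial_r^j(r^mD\Phi)$ is bounded. Thus $\Phi$ is smooth for $r>0$, and all its derivatives decrease faster than any power of $r$ as $r\to\infty$.

\smallskip
\noindent{\it Step 2: small $r$.} The Fourier transform of the equation $(qf)'=-tf$ is
\[
\delta r\Phi''+(i\beta r-1)\Phi'-\gamma r\Phi=0,\qquad r>0 .
\]
The origin is a regular singular point with exponents $0$ and $\nu$. Frobenius' method (see \cite[Chapter 4]{CL}) gives the solutions
\[
y_1=r^\nu B(r),\qquad y_0=\sum_{k\ge0}a_kr^k+a_*\,y_1\log r,
\]
where $B(0)=a_0=1$, and $a_*=0$ unless $\nu$ is an integer, in which case we take $a_\nu=0$. The function $B$ and the power series are analytic in $(r,\beta,\gamma)$. With $a_{-1}=0$,
\[
\gamma a_{k-2}-i\beta(k-1)a_{k-1}=\begin{cases}\delta k(k-\nu)a_k,&1\le k<\nu,\\ \delta\nu a_*,&k=\nu .\end{cases}
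\]
Since $\Phi(0)=1$, we have $\Phi=y_0+c(\beta,\gamma)y_1$. The coefficient $c$ is smooth, as one sees by evaluating $\Phi$ and $\Phi'$ at $r=1$.

The recurrence gives $a_1=0$. If $\nu\ge2$, then $\gamma=1$, and the coefficient of $r^2$ (of $r^2\log r$ if $\nu=2$) does not depend on $\beta$. If $\nu\ge3$, the coefficient of $r^3$ (of $r^3\log r$ if $\nu=3$) is a constant multiple of $\beta$. Therefore, for $0<r\le2$,
\begin{equation}\label{exp}
\Phi(r;\beta,\gamma)-\Phi(r;0,1)=c_0\,\beta\,r^3\,l(r)+S(r;\beta,\gamma),
\end{equation}
where $S(r;0,1)=0$ and $|\partial_r^jDS|\le Cr^{\nu-j}$ for all $j$. Here $c_0$ is a constant that vanishes if $\nu<3$, and $l(r)=\log r$ if $\nu=3$, while $l=1$ otherwise.

\smallskip
\noindent{\it Step 3: inversion.} For $r\ge0$ and $|\omega|=1$ put
\[
\varphi_\varepsilon(r\omega)=\Phi\big(r;\varepsilon u(\omega),1+\varepsilon v(\omega)\big).
\]
By the parity of $u$ and $v$, this formula also holds for $r<0$, and $\varphi_\varepsilon(-\xi)=\overline{\varphi_\varepsilon(\xi)}$. The function $\varphi_0$ is the characteristic function of the Student density $f_0(x)\propto(1+\delta|x|^2)^{-(d+\nu)/2}$. Let $h$ be the inverse Fourier transform of the continuous integrable function $\psi=\varphi_\varepsilon-\varphi_0$. It is real, and it suffices to prove that
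\begin{equation}\label{small}
|h(x)|\le C\varepsilon\,(1+|x|)^{-d-\nu}.
\end{equation}
Indeed, for small $\varepsilon$ the function $f_0+h$ is then a probability density with characteristic function $\varphi_\varepsilon$.

Steps 1 and 2 give $\int|\psi|\le C\varepsilon$, so we may assume that $|x|\ge1$. Let $\chi$ be smooth, equal to $1$ for $|\xi|\le1$ and to $0$ for $|\xi|\ge2$. By (\ref{exp}),
\[
\psi=(1-\chi)\psi+\chi\widetilde S+c_0\,\varepsilon\,\chi\,H(\xi)\,l(|\xi|),\qquad |\partial^\alpha\widetilde S(\xi)|\le C_\alpha\varepsilon|\xi|^{\nu-|\alpha|},
\]
where $\widetilde S(r\omega)=S(r;\varepsilon u(\omega),1+\varepsilon v(\omega))$, and the last term is absent if $\nu<3$.

By Step 1, the first term is a Schwartz function with seminorms $O(\varepsilon)$, so its contribution satisfies (\ref{small}).

For the second term, write $\chi(\xi)=\sum_{j\ge0}[\chi(2^j\xi)-\chi(2^{j+1}\xi)]$, $\xi\ne0$. The $j$-th piece is supported where $2^{-j-1}\le|\xi|\le2^{1-j}$. Integration by parts bounds its inverse transform by
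\begin{equation}\label{dy}
C\varepsilon\,2^{-j(d+\nu)}\big(1+2^{-j}|x|\big)^{-d-5},
\end{equation}
and the sum of these bounds is at most $C\varepsilon|x|^{-d-\nu}$.

If $\nu>3$, the third term is $\varepsilon$ times a fixed Schwartz function. If $\nu=3$, fix $x$ and write $\log|\xi|=\log(|x||\xi|)-\log|x|$. The part with $\log|x|$ contributes $\varepsilon\log|x|$ times a fixed Schwartz function of $x$. The other part is decomposed as before. Its pieces obey (\ref{dy}) with the extra factor $1+|\log(2^{-j}|x|)|$, which does not change the order of the sum. This proves (\ref{small}).
\end{pr}

\section{Moment Estimators}
Let $X$ be any random vector with finite fourth moments, mean $\bmu$ and nonsingular covariance matrix $\Sigma$. With $R^2=(X-\bmu)\tp\Sigma^{-1}(X-\bmu)$, define
\[
\boldsymbol v=\frac{3\,\E[R^2(X-\bmu)]}{d+2},\qquad \kappa=\frac{\E R^4}{d+2},\qquad \tau=\boldsymbol v\tp\Sigma^{-1}\boldsymbol v,\qquad \varTheta=3\kappa-\tau-d .
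\]
Up to normalization, $\boldsymbol v$ is the skewness vector of M\'ori, Rohatgi and Sz\'ekely \cite{MRS}, and $\kappa$ is the kurtosis of Mardia \cite{Ma}. A hat denotes the same quantity for the empirical law of a random sample $X_1,\dots,X_n$.

\begin{theo}\label{est}
Let $X$ be a Pearson vector in $\R^d$, $d\ge2$, with $\E|X|^4<\infty$, and let $n>d$. Then $\widehat\varTheta_n>0$ a.s., and the estimators
\[
\overline X_n,\qquad \widehat\delta_n=\frac{2\widehat\kappa_n-\widehat\tau_n-2d}{2\widehat\varTheta_n},\qquad \widehat{\bb}_n=\frac{1-2\widehat\delta_n}2\,\widehat{\boldsymbol v}_n,\qquad \widehat\Gamma_n=(1-\widehat\delta_n)\widehat\Sigma_n
\]
converge a.s.\ to the parameters $\bmu,\delta,\bb,\Gamma$ in {\rm(\ref{main})}. If $\delta<1/7$, they are jointly asymptotically normal at the rate $\sqrt n$.
\end{theo}
\begin{pr}{Proof}
By affine equivariance we may take $\bmu=0$ and $\Sigma=I$. For any law so normalized, expanding $\E\big(|X|^2-d-(d+2)\boldsymbol v\tp X/3\big)^2\ge0$ gives the inequality $(d+2)\kappa\ge d^2+(d+2)^2\tau/9$ of \cite{MRS}. Hence
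\[
\varTheta\ge\frac{2d(d-1)}{d+2}+\frac{(d-1)\tau}3>0 .
\]
This applies also to the empirical law, since $X$ charges no hyperplane and so $\widehat\Sigma_n$ is a.s.\ nonsingular.

By Theorem \ref{rigid} and (\ref{rec}) we have $\Gamma=(1-\delta)I$ and, with $\boldsymbol w=2\bb/(1-2\delta)$,
\[
M_3=(\xi\tp\boldsymbol w)|\xi|^2,\qquad (1-3\delta)M_4=\tfrac32(1-2\delta)(\xi\tp\boldsymbol w)^2|\xi|^2+3(1-\delta)|\xi|^4 .
\]
Applying the Laplacian in $\xi$ to the first identity gives $\boldsymbol v=\boldsymbol w$. Applying it twice to the second gives
\[
(1-3\delta)\kappa=\tfrac12(1-2\delta)\tau+(1-\delta)d,
\]
that is, $\delta=(2\kappa-\tau-2d)/(2\varTheta)$. So the parameters are smooth functions of the moments of order at most four, and the estimators are the same functions of the sample moments. The strong law gives consistency. If $\delta<1/7$, then $\E|X|^8<\infty$, and the central limit theorem and the delta-method give asymptotic normality.
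\end{pr}

\begin{rem}
For $d=1$ these formulas reduce to the estimators of {\rm\cite[Theorem 2.1(b)]{Af}}. If the true parameters do not give equality in the last inequality of {\rm(\ref{cond})}, then a.s.\ the estimates satisfy {\rm(\ref{cond})} for all large $n$.
\end{rem}

\subsection{Test for Normality}
A vector as in Theorem \ref{est} is normal exactly when $\delta=0$ and $\bb=0$. For this hypothesis consider the affine invariant statistic
\[
q_n=n\Big[\frac{d(d+2)}2\,\widehat\delta_n^{\,2}+\frac{2(d+2)}9\,\widehat{\bb}_n\tp\widehat\Sigma_n^{-1}\widehat{\bb}_n\Big].
\]
Under $N_d(0,I)$, a first-order expansion in the sample moments gives (cf.\ \cite{Ma,MRS})
\begin{align*}
\widehat\delta_n&=\frac1{2d(d+2)}\cdot\frac1n\sum_{j=1}^n\big[|X_j|^4-2(d+2)|X_j|^2+d(d+2)\big]+o_p(n^{-1/2}),\\
\widehat{\bb}_n&=\frac3{2(d+2)}\cdot\frac1n\sum_{j=1}^n\big[|X_j|^2-(d+2)\big]X_j+o_p(n^{-1/2}).
\end{align*}
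The two summands are centered and uncorrelated, with variance $8d(d+2)$ and covariance matrix $2(d+2)I$, respectively. Hence $q_n$ converges in law to $\chi^2_{d+1}$, and the test that rejects when $q_n$ exceeds the upper $\alpha$ point of $\chi^2_{d+1}$ has asymptotic level $\alpha$. By Theorem \ref{est}, $q_n\to\infty$ a.s.\ for every non-normal Pearson vector with finite fourth moments, so the test is consistent against all of them.

\end{document}
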